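# Comparing Clusterings – A View from the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies distances between clusterings through their behavior on products of data sets. We prove that the variation of information is, up to scale, the only metric that adds over independent attributes and is insensitive to a single outlier. Nothing is assumed about the lattice of partitions: alignment and convex additivity, the axioms of Meilă's characterization, become consequences. The result follows from a limit theorem that needs no additivity. If a metric ignores common attributes and is insensitive to an outlier, then on large products it depends, to first order, only on the cluster sizes and on Shannon's mutual information. We also characterize conditional entropy and prove an impossibility result for the Rényi entropies.

## 1. Introduction

This paper asks how much of a criterion for comparing clusterings is determined by the triangle inequality.

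The variation of information $d_{VI}$ was proposed for clusterings in (Meilă, 2003). As a metric on random variables it goes back to (Shannon, 1953; Rajski, 1961). Meilă (2005) proved that it is essentially the only criterion that is aligned with the lattice of partitions and convexly additive. These axioms prescribe how to compute the distance: pass through the common refinement of the two clusterings, then average over clusters. A user who rejects that prescription has no reason to accept the conclusion. Later studies, such as (Vinh et al., 2010; Gösgens et al., 2021), test the known criteria against less prescriptive requirements, the triangle inequality among them. They do not determine all the criteria that meet these requirements.

We show that the lattice can be left out of the axioms. We use a different operation, the product, which combines clusterings based on independent attributes. Many criteria are additive over products, and many are metrics. Under a minimal continuity condition, only the multiples of $d_{VI}$ are both.

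We first introduce the product and the properties related to it, and state this characterization. Then we drop additivity and give the limit theorem behind it, which applies to a large class of metrics at once. Next we treat distances that are not symmetric. Finally, we show that an additive analogue of $d_{VI}$ cannot be built on a Rényi entropy of positive order other than 1. The proofs are collected at the end.

## 2. Properties of distances and the product of clusterings

A clustering $\mathcal C$ is a partition of a finite data set $D$ of $n$ points. The clustering with a single cluster is $\hat 1$. For two clusterings of $D$, the *join* $\mathcal C\times\mathcal C'$ is their coarsest common refinement. Their *confusion matrix* $P$ has entries $P_{ij}=|C_i\cap C'_j|/n$. Its row sums and column sums, called its *margins*, are the relative cluster sizes.

Thus $P$ is the joint law of the two cluster labels of a random point. We write $H$ and $I$ for entropy and mutual information, with logarithms in base 2 (Cover & Thomas, 1991). Then

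$$d_{VI}(\mathcal C,\mathcal C')=H(\mathcal C|\mathcal C')+H(\mathcal C'|\mathcal C)=H(\mathcal C)+H(\mathcal C')-2I(\mathcal C,\mathcal C'). \tag{1}$$

A *criterion* $d$ assigns a real number to every ordered pair of clusterings of the same data set. We allow a metric to vanish on distinct clusterings.

**The product.** If $\mathcal C$ is a clustering of $D$ and $\mathcal E$ is a clustering of $D'$, then $\mathcal C\otimes\mathcal E$ is the clustering of $D\times D'$ whose clusters are the sets $C_i\times E_j$. For example, let the objects come in all combinations of a color and a shape. A grouping of the colors and a grouping of the shapes then give a grouping of the objects.

The confusion matrix of $\mathcal C\otimes\mathcal E$ and $\mathcal C'\otimes\mathcal E'$ is the Kronecker product of the two confusion matrices. We write $P^k$ for the $k$-th Kronecker power of $P$.

**Additivity w.r.t. the product.** A criterion has this property if disagreements on independent attributes add up:

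$$d(\mathcal C\otimes\mathcal E,\ \mathcal C'\otimes\mathcal E')=d(\mathcal C,\mathcal C')+d(\mathcal E,\mathcal E'). \tag{2}$$

Most confusion matrices are not products. So (2), unlike the lattice axioms, gives no rule for reducing a general comparison to simpler ones.

**Invariance to a common attribute.** A much weaker demand is that an independent attribute on which the two clusterings agree should have no effect:

$$d(\mathcal C\otimes\mathcal E,\ \mathcal C'\otimes\mathcal E)=d(\mathcal C,\mathcal C'). \tag{3}$$

Every criterion that is $n$-invariant and convexly additive in the sense of (Meilă, 2005, section 2) satisfies (3). This includes the classification error and the normalized van Dongen metric.

With $\mathcal E=\hat 1$, equation (3) says that replicating all the points changes nothing. If $d$ also ignores the names of the points, it is therefore a function $d(P)$ of the confusion matrix. If in addition $d$ is a metric, changing one attribute at a time gives

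$$d(P\otimes Q)\le d(P)+d(Q). \tag{4}$$

**Insensitivity to an outlier.** Let $\mathcal O_n$ be the clustering that separates one point from the other $n-1$. We ask that its distance to $\hat 1$ tend to 0, at any speed. This is the only continuity assumption in the paper.

## 3. The variation of information without lattice axioms

**Theorem 1** *A criterion $d$ satisfies the following axioms if and only if $d=c\,d_{VI}$ for a constant $c\ge0$.*

B1 **Invariance** *Renaming the data points does not change $d$.*

B2 **Metric** *$d$ is symmetric, $d(\mathcal C,\mathcal C)=0$, and*
$$d(\mathcal C,\mathcal C'')\le d(\mathcal C,\mathcal C')+d(\mathcal C',\mathcal C'').$$

B3 **Outlier** *$d(\hat 1,\mathcal O_n)\to0$ as $n\to\infty$.*

B4 **Additivity w.r.t. the product** *Equation (2) holds.*

In particular, B1–B4 imply additivity w.r.t. refinement, additivity w.r.t. the join, and convex additivity.

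None of B2–B4 can be dropped. The classification error satisfies all the axioms except B4. To drop B2, let $H_q=\frac1{1-q}\log\sum_ip_i^q$ be the entropy of order $q$ (Rényi, 1961). The criterion

$$2H_2(\mathcal C\times\mathcal C')-H_2(\mathcal C)-H_2(\mathcal C') \tag{5}$$

satisfies everything except the triangle inequality. It equals $-2$ times the logarithm of the index of (Fowlkes & Mallows, 1983), with pairs drawn with replacement. Finally,

$$d_0(P)=\log\max_i|\{j:P_{ij}>0\}|+\log\max_j|\{i:P_{ij}>0\}| \tag{6}$$

satisfies everything except B3.

The closest classical result concerns a single partition. Aczél et al. (1974) characterized the combinations of $H$ and $H_0$ by additivity together with subadditivity over joins. A condition like B3 then removes $H_0$. Other characterizations are surveyed in (Leinster, 2021), and additive functions of one partition are studied in (Paszkiewicz & Sobieszek, 2012). Our axioms contain no inequality about joins, no chain rule and no monotonicity.

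Axioms about products usually lead to a whole family of Rényi type. This happens for multiplicative norms (Aubrun & Nechita, 2011) and for additive divergences (Mu et al., 2021). For metrics on clusterings, Theorem 1 leaves only Shannon's entropy.

## 4. Metrics that are not additive

We now replace B4 by the weaker

B4.C **Common attribute** *Equation (3) holds.*

The resulting class is large. It contains $d_{VI}$, the classification error, the normalized van Dongen metric, $\max\{H(\mathcal C|\mathcal C'),H(\mathcal C'|\mathcal C)\}$, and $|H_q(\mathcal C)-H_q(\mathcal C')|$ for every $q>0$. It is closed under sums and maxima. By (4), each of its members has a *rate*

$$\bar d(P)=\lim_{k\to\infty}\frac{d(P^k)}k=\inf_k\frac{d(P^k)}k, \tag{7}$$

which is the distance per attribute when there are many attributes. The next theorem is the main result of the paper.

**Theorem 2** *Let $d$ satisfy B1–B3 and B4.C. Let $P$ and $Q$ be confusion matrices with the same row sums and the same column sums. Then*

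$$I(Q)\ge I(P)\quad\Longrightarrow\quad \bar d(Q)\le\bar d(P).$$

*In particular, the rate is a function of the margins and of the mutual information.*

Suppose that two candidate clusterings with the same cluster sizes are compared with one gold standard. No metric in the class can have a rate that reverses the order given by mutual information.

For instance, take the two $5\times5$ circulant matrices with first rows

$$\tfrac15\left(\tfrac14,\tfrac14,\tfrac14,\tfrac14,0\right)\quad\text{and}\quad\tfrac15\left(\tfrac12,\tfrac18,\tfrac18,\tfrac18,\tfrac18\right).$$

They differ in classification error, in pair counts and in support. Their mutual informations are equal, so every metric in the class gives them the same rate. The metric $d_0$ does not, which shows that B3 is needed here too.

The example $|H_q(\mathcal C)-H_q(\mathcal C')|$ shows that the dependence on the margins need not be of Shannon type. When the two margins agree, only a constant remains free.

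**Theorem 3** *Let $d$ satisfy B1–B3 and B4.C. Let $U$ be the $2\times2$ matrix with all entries $1/4$, and put $c=\bar d(U)/2$.*

*(a) If the two margins of $P$ are equal up to order, then $\bar d(P)=c\,d_{VI}(P)$.*

*(b) For every $P$, we have $\bar d(P\otimes P^T)=2c\,d_{VI}(P)$ and $d(P)\ge c\,d_{VI}(P)$.*

Part (b) gives a second characterization. Among the metrics of the class that put independent clusterings with $K$ equal clusters at distance at least $2\log K$, the variation of information is the smallest, at every pair of clusterings. Part (b) also shows that Theorem 1 is stable.

**Corollary 4** *Let $d$ and $c$ be as in Theorem 3. Suppose that for some $L\ge1$ and $\varepsilon\ge0$, every finite family of confusion matrices satisfies*

$$d(P_1\otimes\dots\otimes P_k)\ge\frac1L\sum_{i=1}^k\big(d(P_i)-\varepsilon\big).$$

*Then $c\,d_{VI}\le d\le Lc\,d_{VI}+\varepsilon$.*

The factor $L$ is attained by $d_{VI}+(L-1)|H(\mathcal C)-H(\mathcal C')|$.

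The difficulty in Theorem 2 lies in the atypical clusters of a large product. They hold few points, but they control the Rényi entropies. Uniqueness theorems based on typical sets usually dispose of them by assuming a continuity bound that is uniform in the size of the system (Donald et al., 2002). In our class such a bound is false, again because of $|H_q(\mathcal C)-H_q(\mathcal C')|$.

We prove that the bound does hold between large products with identical cluster sizes. This step uses hypercontractivity (Ahlswede & Gács, 1976; O'Donnell, 2014) and a classical version of the embezzling states of (van Dam & Hayden, 2003). We then simulate $Q$ by repeated use of $P$, in the spirit of channel simulation (Han & Verdú, 1993; Bennett et al., 2002), while keeping all cluster sizes exact.

## 5. Directed distances and conditional entropy

A gold standard and a candidate play different roles, so symmetry is not always wanted. Giving it up adds only a difference of potentials.

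**Theorem 5** *Let $g$ be a criterion, not necessarily symmetric or non-negative, that satisfies B1, B4, $g(\mathcal C,\mathcal C)=0$ and the triangle inequality. Assume that $g(\hat1,\mathcal O_n)+g(\mathcal O_n,\hat1)\to0$. Then*

$$g(\mathcal C,\mathcal C')=c\,d_{VI}(\mathcal C,\mathcal C')+F(\mathcal C')-F(\mathcal C),$$

*where $c\ge0$ and $F(\mathcal C\otimes\mathcal E)=F(\mathcal C)+F(\mathcal E)$. If moreover $g(\mathcal C,\hat1)=0$ for all $\mathcal C$, then $g(\mathcal C,\mathcal C')=2c\,H(\mathcal C'|\mathcal C)$.*

Read $g(\mathcal C,\mathcal C')$ as the cost of learning a point's cluster in $\mathcal C'$ from its cluster in $\mathcal C$. The triangle inequality says that one may do this in two stages. Under the stated conditions, every such cost is a multiple of Shannon's conditional entropy.

## 6. An impossibility result for Rényi entropies

Several inequivalent conditional Rényi entropies have been proposed (Teixeira et al., 2012), and each suggests an analogue of (1). One might hope that some definition makes this analogue a metric. The next result excludes all additive definitions together.

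**Corollary 6** *Let $0<q\le\infty$ and $q\ne1$. No criterion $g$ with B1 and $g(\mathcal C,\mathcal C)=0$ has all three of the following properties:*

- *$g$ satisfies the triangle inequality;*
- *$g$ is additive w.r.t. the product;*
- *$g(\hat1,\mathcal C)+g(\mathcal C,\hat1)$ is a fixed positive multiple of $H_q(\mathcal C)$.*

The range of $q$ is exact, since $d_{VI}$ and $d_0$ have the three properties for $q=1$ and $q=0$.

Pair counting meets the same obstacle. The circulant matrices with first rows $\frac13(\frac12,\frac12,0)$ and $\frac13(\frac23,\frac16,\frac16)$ have the same pair counts and different values of $d_{VI}$. By Theorem 1, no nonzero function of the pair counts satisfies B1–B4.

## 7. Conclusion

The variation of information can be justified without any commitment to the lattice of partitions. It is forced by the triangle inequality, additivity over independent attributes, and insensitivity to one outlier. If additivity is weakened to invariance under a common attribute, mutual information is still the only feature of the confusion matrix, beyond its margins, that survives in the rate.

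The limit theorems have a definite scope. They are first-order statements about large products, and they give no speed of convergence. A bounded metric has rate zero, so they do not distinguish among bounded metrics. In particular, they do not characterize the classification error, a question raised in (Meilă, 2005).

## Proofs

We first derive all the other results from Theorem 2, and then prove that theorem.

**Proof of Theorem 1** The multiples of $d_{VI}$ satisfy B1–B4 by the standard properties of entropy. Conversely, B2 and B4 imply B4.C, and Corollary 4 applies with $L=1$ and $\varepsilon=0$. ∎

**Proof of Theorem 3** (a) Number the clusters so that both margins of $P$ equal $\alpha$. Let $P_0=\operatorname{diag}(\alpha)$ and $U_0=\operatorname{diag}(\frac12,\frac12)$. For integers $a\ge1$ and $b\ge0$, the matrices $P^a\otimes U_0^b$ and $P_0^a\otimes U^b$ have the same margins. Their variations of information are $a\,d_{VI}(P)$ and $2b$. By (3), their rates are $a\bar d(P)$ and $2bc$.

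By (1) and Theorem 2, the rates are ordered in the same way as the variations of information. Take for $b$ the floor and then the ceiling of $a\,d_{VI}(P)/2$, and let $a\to\infty$.

(b) The margins of $P\otimes P^T$ are equal up to order. By (a), (7), (4) and symmetry,
$$2c\,d_{VI}(P)=\bar d(P\otimes P^T)\le 2d(P).\qquad∎$$

**Proof of Corollary 4** Apply the hypothesis to $k$ copies of $P$ and $k$ copies of $P^T$, and let $k\to\infty$. This gives $2c\,d_{VI}(P)\ge2(d(P)-\varepsilon)/L$. The lower bound on $d$ is in Theorem 3(b). ∎

**Proof of Theorem 5** The symmetric part of $g$ satisfies B1–B4. Hence $g=c\,d_{VI}+a$, with $a$ antisymmetric and additive.

Suppose that $d_{VI}(\mathcal C,\mathcal C'')=d_{VI}(\mathcal C,\mathcal C')+d_{VI}(\mathcal C',\mathcal C'')$. The triangle inequalities for $g$ in the two directions then add up to an equality, so both are equalities. Thus
$$a(\mathcal C,\mathcal C'')=a(\mathcal C,\mathcal C')+a(\mathcal C',\mathcal C'').$$

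Put $F(\mathcal C)=a(\hat1,\mathcal C)$. If $\mathcal C'$ refines $\mathcal C$, the triple $\hat1,\mathcal C,\mathcal C'$ gives $a(\mathcal C,\mathcal C')=F(\mathcal C')-F(\mathcal C)$. The triple $\mathcal C,\mathcal C\times\mathcal C',\mathcal C'$ extends this to all pairs. Finally, $g(\mathcal C,\hat1)=0$ means that $F=cH$, which gives the last claim. ∎

**Proof of Corollary 6** Since $q>0$, we have $H_q(\mathcal O_n)\to0$. Theorem 5 then makes $H_q$ a multiple of $H$. But the two entropies agree on uniform clusterings and differ on all others. ∎

**Conventions for the proof of Theorem 2** From now on $d$ satisfies B1–B3 and B4.C. All random variables have finite range and rational joint probabilities. Any finite family of them can be realized on a data set with the uniform law, each variable defining the clustering into its level sets. The distance $d(X,Y)$ depends only on the joint law. New variables can be adjoined by replicating points.

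Axiom B4.C now reads

$$d\big((X,Z),(Y,Z)\big)=d(X,Y)\quad\text{if $Z$ is independent of $(X,Y)$}. \tag{8}$$

Let $\rho(W)$ be the distance between $W$ and an independent copy of $W$. It depends only on the law of $W$, and we use the same symbol for laws. By B2, $\rho(W)\le2d(\hat1,W)$. By (4), $\rho$ is subadditive over independent components. We write $\mu^k$ for the law of $k$ independent draws from $\mu$, and $u_p$ for the uniform law on $p$ values.

**Lemma 7** *(a) Let $W$ be independent of $X$, let $W'$ be independent of $Y$, and let $W$ and $W'$ have the same law. Then*
$$\big|d\big((X,W),(Y,W')\big)-d(X,Y)\big|\le2\rho(W).$$

*(b) Consider disjoint regions of the data set, each of which is both a union of clusters of $X$ and a union of clusters of $Y$. Suppose that $X$ and $Y$ both divide every region in the proportions of one law $\nu$, and that they have the same clusters outside the regions. Then $d(X,Y)\le2\rho(\nu)$.*

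**Proof** (a) Let $W''$ be a copy of $W$ independent of everything else. By (8), $(X,W)$ is at distance $\rho(W)$ from $(X,W'')$, and $(Y,W')$ is at distance $\rho(W)$ from $(Y,W'')$. Also $d((X,W''),(Y,W''))=d(X,Y)$.

(b) Let $G\sim\nu$ be independent of everything else. Inside the regions, let $Z$ consist of the name of the region and $G$. Let $A$ and $A'$ number the clusters of $X$ and of $Y$ within the region, so that each has conditional law $\nu$. Outside the regions, let $Z$ name the common cluster, and put $A=A'=G$.

Then $(Z,A)$ has the same clusters as $(X,G)$, and $(Z,A')$ has the same clusters as $(Y,G)$. Each of $A,A'$ has law $\nu$ and is independent of $Z$. By (8) and (a),
$$d(X,Y)=d\big((Z,A),(Z,A')\big)\le2\rho(\nu).\qquad∎$$

Fix a law $\mu$ with positive masses. An *$\varepsilon$-noisy copy* of $X\sim\mu$ is obtained by redrawing $X$ from $\mu$ with probability $\varepsilon$. Let $\kappa(\varepsilon)$ be its distance from $X$. The next lemma is the only place where B3 is used.

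**Lemma 8** *$\kappa(\varepsilon)\to0$ as $\varepsilon\to0$.*

**Proof** For $i\ne j$, consider the matrix with both margins $\mu$ whose only nonzero off-diagonal entries are $w$ at $(i,j)$ and at $(j,i)$. Let $s_{ij}(w)$ be its distance. Passing from $X$ to its noisy copy one unordered pair of values at a time gives
$$\kappa(\varepsilon)\le\sum_{i<j}s_{ij}(\varepsilon\mu_i\mu_j).$$
So it suffices to show that $s_{ij}(w)\to0$ as $w\to0$.

Write $\mu_i=a/n$ and $\mu_j=b/n$ with $a,b,n$ integers. Let $X,G_1,G_2$ be independent, where the bits $G_1,G_2$ equal 1 with probabilities $1/(aN+1)$ and $1/(bN+1)$. The values $(i,1,0)$ and $(j,0,1)$ of $(X,G_1,G_2)$ have the same probability

$$w_N=\frac{abN}{n(aN+1)(bN+1)}.$$

Interchanging these two values gives a triple $(X',G_1',G_2')$ with the same law and the same clusters. By Lemma 7(a) and B3,
$$s_{ij}(w_N)=d(X,X')\le2\rho(G_1)+2\rho(G_2)\to0.$$

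Now let $0<v\le w\le\min(\mu_i,\mu_j)/2$. Define a triple of variables as follows. Give mass $v/2$ to each of $(i,j,j)$, $(i,i,j)$, $(j,i,i)$, $(j,j,i)$. Give mass $w-v/2$ to each of $(i,j,i)$, $(j,i,j)$. Put the remaining mass on constant triples so that all margins are $\mu$.

The two consecutive pairs exchange mass $w$, and the outer pair exchanges mass $v$. Hence $s_{ij}(v)\le2s_{ij}(w)$. Taking $w=w_N$ with $N$ large finishes the proof. ∎

**Lemma 9** *Let $X,Y\sim\mu^k$, and suppose that $\Pr(X\ne Y\mid X=x)\le1/N$ for every $x$. Then $d(X,Y)\le2k\,\kappa(1/N)$.*

**Proof** Choose an event $F\supseteq\{X\ne Y\}$ with $\Pr(F\mid X=x)=1/N$ for every $x$. It is independent of $X$. Since $Y$ has the law of $X$ and equals $X$ outside $F$, the event is also independent of $Y$.

Let $X^\circ\sim\mu^k$ be independent of everything else. Put $Z=X^\circ$ on $F$, and $Z=X$ outside $F$. The pairs $(X,Z)$ and $(Y,Z)$ have the same law, so $d(X,Y)\le2d(X,Z)$.

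Change $X$ into $Z$ one coordinate at a time. At step $t$ the unchanged coordinates are $Z_1,\dots,Z_{t-1},X_{t+1},\dots,X_k$. Given $X_t$, $X^\circ_t$ and the indicator of $F$, they have law $\mu^{k-1}$. They are thus independent of $(X_t,Z_t)$, and by (8) the step costs $\kappa(1/N)$. ∎

Lemma 9 requires a small change in every cluster. The next lemma allows some clusters to change completely.

**Lemma 10** *For every $\mu$ and $\eta>0$ there is $\delta>0$ such that, for all $k$, any $X,Y\sim\mu^k$ with $\Pr(X\ne Y)\le\delta$ satisfy $d(X,Y)\le\eta k$.*

**Proof** Choose $N\ge2$ such that $\kappa=\kappa(1/N)\le\eta/14$, and put $\theta=1/(2N)$. Obtain $X'$ from $X$ by taking a $1/N$-noisy copy of each coordinate independently. Then $X'\sim\mu^k$, and $d(X,X')\le k\kappa$ by (4).

We use the General Hypercontractivity Theorem (O'Donnell, 2014, chapter 10), which states the following. Let all masses of $\mu$ be at least $\lambda$, let $r>2$, and let $0\le\zeta\le(r-1)^{-1/2}\lambda^{1/2-1/r}$. Let $T_\zeta$ be the operator that keeps each coordinate with probability $\zeta$ and otherwise redraws it. Then $\|T_\zeta f\|_2\le\|f\|_{r/(r-1)}$ under $\mu^k$, for every $k$.

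The bound on $\zeta$ tends to 1 as $r\to2$, so some $r>2$ allows $\zeta=1-1/N$. Put $\gamma=1/2-1/r>0$. By the Cauchy–Schwarz inequality, if $E$ is a union of clusters of $X$ and $E'$ is a union of clusters of $X'$, then

$$\Pr(E\cap E')\le\Pr(E)^{1/2}\Pr(E')^{1/2+\gamma}. \tag{9}$$

Choose $\delta\le\theta/2$ with $\delta^\gamma<\theta^{1+\gamma}$. Realize $X,Y,X'$ on a data set, and let $S=\{X\ne Y\}$.

*Splitting $S$.* Start with $T=S$. Whenever $T$ occupies a nonzero fraction at most $\theta$ of a cluster of $X$, move that part of $T$ into a set $S_1$. Do the same for the clusters of $X'$, moving the parts into a set $S_2$. Each cluster is used at most once. So $S_1$ occupies at most a fraction $\theta$ of each cluster of $X$, and $S_2$ at most a fraction $\theta$ of each cluster of $X'$.

Suppose that $T$ is nonempty when no move remains. Let $E$ and $E'$ be the unions of the clusters of $X$ and of $X'$ that meet $T$. Both have probability at most $\Pr(T)/\theta$, and $T\subseteq E\cap E'$. Then (9) gives $\Pr(T)^\gamma\ge\theta^{1+\gamma}$, contrary to the choice of $\delta$. Hence $S$ is the disjoint union of $S_1$ and $S_2$.

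*Moving $S$.* Replicate every point $2N$ times. Let $M$ contain one copy of each point outside $S$. Then $M$ occupies at most a fraction $\theta$ of every cluster of $X$ or $X'$. Also $\Pr(M)\ge\theta(1-\delta)\ge\Pr(S)$.

For a permutation $\sigma$ of the points, put $\ell(\sigma)=d(X,X\circ\sigma)$ and $\ell'(\sigma)=d(X',X'\circ\sigma)$. By B1 and B2,
$$\ell(\sigma\tau)\le\ell(\sigma)+\ell(\tau),\qquad \ell(\sigma)\le\ell'(\sigma)+2k\kappa.$$

The variables $X$ and $Y$ take each value equally often on $S$. So $Y=X\circ\pi$ for a permutation $\pi$ supported on $S$. Fix an injection of $S$ into $M$, and let $\tau_i$ exchange each point of $S_i$ with its image. Then $\tau=\tau_1\tau_2$ is an involution, and $\tau\pi\tau$ is supported on $M$.

Since $2\theta=1/N$, Lemma 9 bounds each of $\ell(\tau_1)$, $\ell'(\tau_2)$ and $\ell(\tau\pi\tau)$ by $2k\kappa$. Therefore $\ell(\tau)\le6k\kappa$, and
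$$d(X,Y)=\ell(\pi)\le2\ell(\tau)+\ell(\tau\pi\tau)\le14k\kappa.\qquad∎$$

We next need a cheap way to equalize the sizes of overlapping clusters. For integers $p,J\ge2$, let the *level* $\Lambda$ be uniform on $\{0,\dots,J-1\}$. Let the *digits* $\xi_1,\dots,\xi_{J-1}$ have law $u_p$, with all these variables independent. Define the *ladder*
$$W_{p,J}=(\Lambda,\xi_1,\dots,\xi_\Lambda).$$
Each of its values at level $l$ has probability $p^{-l}/J$.

**Lemma 11** *For fixed $p$, we have $\rho(W_{p,J})=O(J)$.*

**Proof** For $s=0,1$, let $\sigma_s$ exchange the levels $j$ and $j+1$ for every $j\equiv s\pmod2$ with $0\le j\le J-2$. Apply $\sigma_0,\sigma_1,\sigma_0,\dots$ in turn, and let $\pi_t$ be the composition of the first $t$ of them. Each level moves by unit steps, pausing once and reversing direction at each end. So for every $l$, the sequence $\pi_0(l),\dots,\pi_{2J-1}(l)$ takes every value exactly twice.

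Let $R$ be uniform on $\{0,\dots,2J-1\}$ and independent of the rest. Put $\Lambda_t=\pi_{\min(t,R)}(\Lambda)$. Every $\Lambda_t$ is uniform and independent of the digits, and $\Lambda_{2J-1}$ is independent of $\Lambda$. Let $W_t$ be the ladder with level $\Lambda_t$ and the original digits.

Consider a pair $\{j,j+1\}$ exchanged between times $t$ and $t+1$. The events $\Lambda_t\in\{j,j+1\}$ and $\Lambda_{t+1}\in\{j,j+1\}$ coincide. Fixing the first $j$ digits within this event defines a region. Both $W_t$ and $W_{t+1}$ divide it in the proportions $\nu=(\frac12,\frac1{2p},\dots,\frac1{2p})$. They agree outside all such regions, so Lemma 7(b) gives $d(W_t,W_{t+1})\le2\rho(\nu)$.

Now replace the digits of $W_{2J-1}$ by fresh ones, one at a time. By Lemma 7(b), with regions given by the level and the other visible digits, each replacement costs at most $2\rho(u_p)$. The result is an independent copy of $W_0$. Hence $\rho(W_{p,J})\le4J\rho(\nu)+2J\rho(u_p)$. ∎

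**Lemma 12** *For every $\mu$ and $\eta>0$ there are $\delta>0$ and $k_0$ such that, for $k\ge k_0$, any $X,Y\sim\mu^k$ with $H(Y|X)\le\delta k$ satisfy $d(X,Y)\le\eta k$.*

**Proof** Fix $\delta\le1/16$, to be chosen at the end. All error terms below are uniform over the joint law of $X$ and $Y$.

*Equalizing the sizes.* Let $p$ range over the finitely many primes that divide a numerator or denominator of a mass of $\mu$. Define integers $\Delta_p$ by
$$\mu^k(Y)/\mu^k(X)=\prod_pp^{\Delta_p}.$$
The exponents of $p$ in $\mu^k(X)$ and in $\mu^k(Y)$ are each a sum of $k$ independent bounded variables, and they have the same mean. Hence $\mathbb E|\Delta_p|=O(\sqrt k)$.

Put $J=\lceil k^{2/3}\rceil$. Let $W$ be a tuple of independent ladders $W_{p,J}$, one for each $p$, independent of $(X,Y)$. Obtain $W'$ by replacing each level $\Lambda_p$ by $\Lambda_p+\Delta_p$ modulo $J$, keeping the strings of digits. Then $W'$ has the law of $W$ and is also independent of $(X,Y)$. By Lemma 11, $\rho(W)=o(k)$.

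Let $\tilde X=(X,W)$ and $\tilde Y=(Y,W')$. The two clusters containing a given point have equal sizes unless some level wraps around modulo $J$. This has probability at most $\sum_p\mathbb E|\Delta_p|/J=o(1)$. Moreover, for large $k$,
$$H(\tilde Y|\tilde X)\le H(Y|X)+H(W')\le\delta k+O(J)\le2\delta k.$$

*Cutting into common pieces.* Put $m=\lceil2\sqrt\delta\,k\rceil\le k$. For clusters $C$ of $\tilde X$ and $C'$ of $\tilde Y$, call the cell $C\cap C'$ *good* if
$$|C|=|C'|\quad\text{and}\quad|C\cap C'|\ge2^{-m/2}|C|.$$
At a random point, $\log(|C|/|C\cap C'|)$ is non-negative and has mean $H(\tilde Y|\tilde X)$. By Markov's inequality, the cells that are not good have total probability at most $2\sqrt\delta+o(1)$.

Replicate every point $2^m$ times. From each good cell cut as many disjoint pieces of size $2^{-m}|C|$ as will fit. This leaves at most a fraction $2^{-m/2}$ of the cell. Complete these pieces to a division of every cluster of $\tilde X$ into $2^m$ equal parts, numbered by $V\in\{0,1\}^m$. Complete the same pieces for $\tilde Y$, obtaining $V'$. Then $V$ is uniform and independent of $\tilde X$, and $V'$ is uniform and independent of $\tilde Y$.

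The triples $(X,W,V)$ and $(Y,W',V')$ have the same law. For large $k$, their common clusters cover all but $3\sqrt\delta$ of the data. Their remaining clusters have the same multiset of sizes. We can therefore rename the clusters of $(Y,W',V')$ to obtain a triple $(X^*,W^*,V^*)$ that has the law of $(X,W,V)$ and equals it with probability at least $1-3\sqrt\delta$. Two applications of Lemma 7(a) give

$$\begin{aligned}d(X,Y)&\le d\big((X,W,V),(X^*,W^*,V^*)\big)+2\rho(W)+2\rho(V)\\&\le d\big((X,V),(X^*,V^*)\big)+4\rho(W)+2m\,\rho(u_2).\end{aligned}$$

Append the same $k-m$ independent fair bits to $(X,V)$ and to $(X^*,V^*)$. This preserves their distance and gives both the law $(\mu\otimes u_2)^k$. For small $\delta$, Lemma 10 bounds this distance by $\eta k/2$. The other terms total $4\sqrt\delta\,\rho(u_2)k+o(k)$, which is at most $\eta k/2$ for small $\delta$ and large $k$. ∎

The last lemma is a random coding argument of the kind used in (Han & Verdú, 1993). It does not involve $d$. Let $P,Q$ be as in Theorem 2, with row sums $\alpha$, column sums $\beta$, and $I(Q)\ge I(P)$. Two sequences of laws are *close* if their $\ell_1$ distance tends to 0 as $k\to\infty$.

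**Lemma 13** *Fix $\varepsilon>0$. Let $X\sim\alpha^k$, $(A,B)\sim P^k$, and a string $R$ of $\lceil\varepsilon k\rceil$ fair bits be independent. There are maps $\varphi=\varphi_k$ such that $(Y,A')=\varphi(X,B,R)$ satisfies:*

*(i) the law of $(Y,A')$ is close to $\beta^k\otimes\alpha^k$;*

*(ii) the law of $(A,X,Y)$ is close to $\alpha^k\otimes Q^k$.*

**Proof** Consider inputs $z$ with weights $w_z$ that sum to 1. Map them independently to random outputs with laws $\nu_z$. Let $\hat\nu$ be the resulting image of $w$, and let $\nu=\sum_zw_z\nu_z$ be its mean. For any $\theta>0$ and any set $\mathcal T$ of outputs,

$$\mathbb E\|\hat\nu-\nu\|_1\le2\sum_{w_z>\theta}w_z+2\nu(\mathcal T^c)+\sqrt{\theta|\mathcal T|}. \tag{10}$$

Indeed, the first two terms account for the inputs of weight above $\theta$ and the outputs outside $\mathcal T$. The mass sent by the other inputs to an output $o$ has variance at most $\theta\nu(o)$. Summing the standard deviations over $\mathcal T$ gives at most the third term.

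Draw the values $\varphi(x,b,r)$ independently, with law $Q^k(\cdot|x)\otimes\alpha^k$. We apply (10) with
$$\theta=2^{-k(h+2\varepsilon/3)},\qquad\mathcal T=\{o:\nu(o)\ge2^{-k(h+\varepsilon/3)}\}.$$
The third term is then at most $2^{-k\varepsilon/6}$.

For (i), the inputs are the values of $(X,B,R)$, the mean is $\nu=\beta^k\otimes\alpha^k$, and $h=H(\alpha)+H(\beta)$. The first two terms tend to 0 by the law of large numbers.

For (ii), condition on $A=a$ and $X=x$, and keep only the first component of $\varphi$. The inputs $(b,r)$ have weights $P^k(b|a)2^{-\lceil\varepsilon k\rceil}$, and $\nu=Q^k(\cdot|x)$. Take $h=H(\beta)-I(P)$. After averaging over $(a,x)$, the first term tends to 0 by the law of large numbers for $P$. The second tends to 0 by the law of large numbers for $Q$, because $H(\beta)-I(Q)\le h$.

Some choice of $\varphi$ makes the sum of the two errors at most its expectation. ∎

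**Proof of Theorem 2** Fix an integer $t\ge1$ and $\eta>0$. Choose $\varepsilon>0$ smaller than the $\delta$ given by Lemma 12 for $\eta$ and for each of the laws
$$\mu_i=\beta^i\otimes\alpha^{t-i+1},\qquad1\le i\le t.$$
Take $\varphi$ from Lemma 13, and let $k\to\infty$.

*The process.* Let $A_0,X_1,\dots,X_t$ have law $\alpha^k$, and let $R_1,\dots,R_t$ be strings of $\lceil\varepsilon k\rceil$ fair bits, all independent. For $i=1,\dots,t$, draw $B_i$ from $P^k(\cdot|A_{i-1})$ with fresh randomness, and put
$$(Y_i,A_i)=\varphi(X_i,B_i,R_i).$$
Write $Z_i=(Y_1,\dots,Y_{i-1},X_i,\dots,X_t)$ for $1\le i\le t+1$. We need three facts.

First, the law of $(Y_1,\dots,Y_i,A_i)$ is close to $\beta^{ki}\otimes\alpha^k$. If this held exactly for $i-1$, then $(X_i,B_i,R_i)$ would be independent of $Y_1,\dots,Y_{i-1}$, and Lemma 13(i) would give the claim for $i$. Errors in $\ell_1$ add, so induction applies.

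Second, it follows that the law of $(Z_i,A_{i-1},B_i)$ is close to $\beta^{k(i-1)}\otimes\alpha^{k(t-i+1)}\otimes P^k$.

Third, the law of $(Z_1,Z_{t+1})$ is close to $Q^{kt}$. To see this, condition on $A_{i-1}=a$ and on all earlier pairs $(X_j,Y_j)$. The conditional law of $(X_i,Y_i)$ depends only on $a$. By Lemma 13(ii), its distance from $Q^k$ tends to 0 on average over $a\sim\alpha^k$. The law of $A_{i-1}$ is close to $\alpha^k$, so induction on $i$ applies again.

*Making the laws exact.* By maximal coupling, adjoin the tuples
$$(Z_i^*,A_{i-1}^*,B_i^*)\ \ (1\le i\le t),\qquad(Z_{t+1}^*,A_t^*),\qquad(X^*,Y^*).$$
They are chosen to have exactly the ideal laws above, and to equal $(Z_i,A_{i-1},B_i)$, $(Z_{t+1},A_t)$ and $(Z_1,Z_{t+1})$, respectively, with probability $1-o(1)$. Put
$$S_i=(Z_{i+1}^*,A_i^*),\qquad T_i=(Z_i^*,B_i^*),$$
and consider the path $S_0,T_1,S_1,\dots,T_t,S_t$.

By (8), $d(S_{i-1},T_i)=d(P^k)$.

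After reordering coordinates, both $T_i$ and $S_i$ have the law $\mu_i^k$. With probability $1-o(1)$, the variable $S_i$ equals a fixed function of $(T_i,R_i)$. Its range has size $2^{O(k)}$, so Fano's inequality gives $H(S_i|T_i)\le\varepsilon k+o(k)$. By Lemma 12, $d(T_i,S_i)\le\eta k$ for large $k$.

By Lemma 7(a), $d(Z_1^*,Z_{t+1}^*)\le d(S_0,S_t)+2k\rho(\alpha)$. By Lemma 10, applied to $\alpha^t$ and $\beta^t$, both $d(X^*,Z_1^*)$ and $d(Z_{t+1}^*,Y^*)$ are $o(k)$. Altogether,

$$d(Q^{kt})=d(X^*,Y^*)\le t\,d(P^k)+t\eta k+2k\rho(\alpha)+o(k).$$

Dividing by $kt$ and letting $k\to\infty$ gives $\bar d(Q)\le\bar d(P)+\eta+2\rho(\alpha)/t$. Since $\eta$ and $t$ were arbitrary, $\bar d(Q)\le\bar d(P)$. ∎

## References

Aczél, J., Forte, B., & Ng, C. T. (1974). Why the Shannon and Hartley entropies are 'natural'. *Advances in Applied Probability*, *6*, 131–146.

Ahlswede, R., & Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, *4*, 925–939.

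Aubrun, G., & Nechita, I. (2011). The multiplicative property characterizes $\ell_p$ and $L_p$ norms. *Confluentes Mathematici*, *3*, 637–647.

Bennett, C. H., Shor, P. W., Smolin, J. A., & Thapliyal, A. V. (2002). Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. *IEEE Transactions on Information Theory*, *48*, 2637–2655.

Cover, T. M., & Thomas, J. A. (1991). *Elements of information theory.* Wiley.

Donald, M. J., Horodecki, M., & Rudolph, O. (2002). The uniqueness theorem for entanglement measures. *Journal of Mathematical Physics*, *43*, 4252–4272.

Fowlkes, E. B., & Mallows, C. L. (1983). A method for comparing two hierarchical clusterings. *Journal of the American Statistical Association*, *78*, 553–569.

Gösgens, M., Tikhonov, A., & Prokhorenkova, L. (2021). Systematic analysis of cluster similarity indices: How to validate validation measures. *Proceedings of the 38th International Conference on Machine Learning.*

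Han, T. S., & Verdú, S. (1993). Approximation theory of output statistics. *IEEE Transactions on Information Theory*, *39*, 752–772.

Leinster, T. (2021). *Entropy and diversity: The axiomatic approach.* Cambridge University Press.

Meilă, M. (2003). Comparing clusterings by the variation of information. *Proceedings of the Sixteenth Annual Conference on Computational Learning Theory.* Springer.

Meilă, M. (2005). Comparing clusterings – an axiomatic view. *Proceedings of the 22nd International Conference on Machine Learning.*

Mu, X., Pomatto, L., Strack, P., & Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, *89*, 475–506.

O'Donnell, R. (2014). *Analysis of Boolean functions.* Cambridge University Press.

Paszkiewicz, A., & Sobieszek, T. (2012). Additive entropies of partitions. arXiv:1202.4591.

Rajski, C. (1961). A metric space of discrete probability distributions. *Information and Control*, *4*, 371–377.

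Rényi, A. (1961). On measures of entropy and information. *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, *1*, 547–561.

Shannon, C. E. (1953). The lattice theory of information. *Transactions of the IRE Professional Group on Information Theory*, *1*, 105–107.

Teixeira, A., Matos, A., & Antunes, L. (2012). Conditional Rényi entropies. *IEEE Transactions on Information Theory*, *58*, 4273–4277.

van Dam, W., & Hayden, P. (2003). Universal entanglement transformations without communication. *Physical Review A*, *67*, 060302.

Vinh, N. X., Epps, J., & Bailey, J. (2010). Information theoretic measures for clusterings comparison: Variants, properties, normalization and correction for chance. *Journal of Machine Learning Research*, *11*, 2837–2854.
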